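# Random Response with Priori: A Counterexample, an Exact Privacy Criterion and a Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

FedLDA (Wang, Tong, and Shi 2020) trains topic models on words perturbed by Random Response with Priori (RRP). Its main theorem asserts that RRP satisfies $(\epsilon,2\delta)$-local differential privacy (LDP) at a noise rate independent of the vocabulary size. This theorem is false as stated, so it has no proof at full strength. We give a 20-word counterexample and replace the theorem by an exact criterion with a proof of a few lines. For a single word, with the model and the topic labels fixed, the guarantee holds if and only if every word has at least an explicit mass under the truncated prior. In the same setting, one extra step in RRP restores the guarantee for all inputs with the original constants. We also prove an average-case guarantee for unmodified RRP, assuming that the word is drawn from the model and that the number of retained words is suitably bounded.

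## 1 Introduction

Latent Dirichlet Allocation (LDA) (Blei, Ng, and Jordan 2003) learns topics from text, and that text is often confidential. FedLDA (Wang, Tong, and Shi 2020) therefore has each user randomize a word before reporting it. Its mechanism, RRP, draws replacement words from the topic model being trained. The privacy of the system rests on Theorem 1 of that paper, which we call the Claim.

**Claim.** *Let $\gamma\ge1$ and put*
$$\delta_0=\delta-(\delta^{-1/\gamma}+1)^{-\gamma},\qquad \eta=\frac{1}{\delta\delta_0e^\epsilon+1}.\tag{1}$$
*If the topics follow Zipf's law, then RRP with noise rate $\eta$ is $(\epsilon,2\delta)$-LDP.*

The Claim is false. RRP never uses a sufficiently rare word as a replacement, so reporting such a word reveals the input. What we can offer is a short proof of exactly the part that is true, and of the full conclusion for a modified mechanism.

All our results concern one reported word, with the model and the accompanying topic labels held fixed. Our contributions are as follows.

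- We compute the privacy of RRP exactly (Theorem 1). For $\delta<1/2$, the conclusion of the Claim holds for all models if and only if $(1-2\delta)\delta_0e^\epsilon\le1$. Outside this range it fails for every model on a large enough vocabulary.
- We modify RRP only at the inputs where it fails. The result is $(\epsilon,2\delta)$-LDP with the same $\eta$ and no Zipf assumption (Theorem 2).
- We show that unmodified RRP meets the bound $2\delta$ on average over a word drawn from the model, provided the topics together retain at most $4/\delta_0$ words (Theorem 3).

We next fix notation, then present the counterexample and the theorems, evaluate them numerically, and discuss related work. Complete proofs follow the conclusion.

## 2 Preliminaries

### Topic Model and Truncated Prior

A model consists of distributions $\phi_1,\dots,\phi_K$ on a finite vocabulary $\mathcal V$, with $|\mathcal V|\ge2$, and a distribution $\theta$ on the $K$ topics. As in FedLDA, topic $k$ *deserts* its least likely words, of total mass $\delta$, and *retains* the remaining set $\Phi^l_k$. Define
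$$p(v)=\sum_k\theta_k\phi_k(v),\qquad q(v)=\sum_k\theta_k\phi_k(v)\,\mathbf 1[v\in\Phi_k^l].$$
The *truncated prior* $q$ has total mass $1-\delta$, and $p-q$ is nonnegative with total mass $\delta$.

We assume $\epsilon>0$ and $0<\delta<1/2$, since the Claim is vacuous for larger $\delta$. Note that $0<\delta_0<\delta$. Table 1 lists the remaining notation.

Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $x_+$ | $\max(x,0)$ |
| $a$ | $1-\eta+\eta\delta$ |
| $b$ | $\eta(e^\epsilon-1)$ |
| $c$ | $\delta\delta_0$ |
| $\tau$ | $\big((1-2\delta)ce^\epsilon-\delta\big)/(e^\epsilon-1)$ |
| $L$ | Number of words retained by at least one topic |

The FedLDA paper gives no formula for its Zipf assumption. We use the form suggested by (1). A model is **$\gamma$-Zipf** if $m=\delta^{-1/\gamma}$ is an integer and, in each topic, the words of rank at least $r$ have total mass $r^{-\gamma}$ for $r=1,\dots,m+1$. Each topic then retains $m-1$ words, and the word of rank $m$ has mass $m^{-\gamma}-(m+1)^{-\gamma}=\delta_0$. Only statements that explicitly mention Zipf models depend on this reading.

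### Local Differential Privacy (LDP)

**Definition 1.** *The defect of a mechanism $A$ at input $w$ is*
$$\Delta(w)=\max_{w'\ne w,\ S\subseteq\mathcal V}\big(\Pr[A(w)\in S]-e^\epsilon\Pr[A(w')\in S]\big).$$
*The mechanism is $(\epsilon,\delta')$-LDP if $\Delta(w)\le\delta'$ for every $w$.*

FedLDA uses the weaker definition in which $S$ is a single point. Our upper bounds cover all sets $S$ and our lower bounds use single points, so the results hold under either definition.

### Random Response with Priori (RRP)

On input $w$, RRP outputs $w$ with probability $1-\eta$. Otherwise it draws $k\sim\theta$ and $v\sim\phi_k$. It outputs $v$ if topic $k$ retains $v$, and $w$ if not. Hence
$$\Pr[\mathrm{RRP}(w)\in S]=a\,\mathbf 1[w\in S]+\eta\,q(S).\tag{2}$$

In FedLDA the word is sent with two unperturbed topic labels, and $\theta$ belongs to the user. We compare inputs with the same labels and the same $\phi,\theta$. A counterexample in this setting also refutes any broader reading of the Claim. Our positive results do not protect the labels or $\theta$, and are not guarantees for whole documents.

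## 3 Perturbing Mechanism

### Limitation of RRP

Take $\delta=0.1$, $\gamma=1$ and $e^\epsilon=1100$, so that $\epsilon\approx7.0$. Then $\delta_0=1/110$ and $\eta=1/2$.

Use 20 words. Give word $r$ mass $1/(r(r+1))$ for $r\le10$, and give each of the other ten mass $1/110$. Let all topics equal this distribution. The model is $1$-Zipf, and every topic deserts words 10 to 20. For a deserted word $w$ and any $w'\ne w$, equation (2) gives
$$\Pr[\mathrm{RRP}(w)=w]=0.55,\qquad \Pr[\mathrm{RRP}(w')=w]=0.$$
The Claim would require $0.55\le0.2$.

Truncation makes a deserted word unlikely as a *replacement*. It does nothing to hide a deserted word given as the *input*, and LDP quantifies over all inputs.

### RRP with Forced Resampling

The repair is to resample whenever the prior is too small to hide the input.

> **Algorithm 1: RRP⁺**
> **input:** a word $w$, the model $\phi,\theta$, and $\epsilon,\delta,\gamma$
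> 1. If $q(w)\ge\tau$, return $\mathrm{RRP}(w)$.
> 2. Otherwise, return a sample from $q/(1-\delta)$.

### Theoretical Analysis

Throughout, $\eta$ is given by (1).

**Theorem 1.** *For every model, the defect of RRP is*
$$\Delta(w)=(a-b\,q(w))_+ ,$$
*and $\Delta(w)\le2\delta$ if and only if $q(w)\ge\tau$. Thus RRP is $(\epsilon,2\delta)$-LDP if and only if $\min_wq(w)\ge\tau$.*

The privacy of a word therefore depends on the model only through its own prior mass. This determines how much of the Claim survives.

**Corollary 1.**

1. *If $(1-2\delta)\delta_0e^\epsilon\le1$, then RRP is $(\epsilon,2\delta)$-LDP for every model.*
2. *If $(1-2\delta)\delta_0e^\epsilon>1$, then RRP is not $(\epsilon,2\delta)$-LDP for any model in which some word is deserted by all topics, nor for any model with $|\mathcal V|>(1-\delta)/\tau$.*
3. *For every $\epsilon$, RRP is $(\epsilon,2\delta)$-LDP on the inputs with $q(w)\ge\delta\delta_0$. In a $\gamma$-Zipf model, these include every word retained by topics of total $\theta$-weight at least $\delta$.*

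Part 3 gives the constants in (1) a natural meaning. Part 1 is of little practical use, since its hypothesis is equivalent to $a\le2\delta$: the word is resampled with probability at least $1-2\delta$.

**Theorem 2.** *For every model, RRP⁺ is $(\epsilon,2\delta)$-LDP. It coincides with RRP whenever RRP is $(\epsilon,2\delta)$-LDP. A word $W\sim p$ reaches line 2 with probability at most $\delta+L\delta\delta_0$, which is at most $\delta+K\gamma\delta^2$ in a $\gamma$-Zipf model.*

This is the full conclusion of the Claim for the modified mechanism, in the setting of Section 2. It applies across users if they all resample from one public prior. The price is that words reaching line 2 are discarded. The following standard bound shows that, on a large vocabulary, no mechanism with a small additive error can usually keep every word.

**Proposition 1.** *If an $(\epsilon,\delta')$-LDP mechanism $A:\mathcal V\to\mathcal V$ satisfies $\Pr[A(w)=w]\ge1-\rho$ for all $w$, then*
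$$\delta'\ge1-\rho-\frac{e^\epsilon\rho}{|\mathcal V|-1}.$$

One may instead leave RRP unchanged and weaken the guarantee to an average over the input.

**Theorem 3.** *Let $\Delta$ be the defect of RRP, and let $W\sim p$.*

1. *If $L\delta_0\le4$, then $\mathbb E\,\Delta(W)\le2\delta$ for every $\epsilon$. The hypothesis holds in every $\gamma$-Zipf model with $K\le4/(\gamma\delta)$.*
2. *If $m=1/\delta$ is a multiple of $4$, $\gamma=1$ and $\eta<1/4$, then some $1$-Zipf model with $K=48(m+1)$ has $\mathbb E\,\Delta(W)>2\delta$.*

So even the averaged Claim needs an extra hypothesis, and for $\gamma=1$ the order $1/\delta$ of the bound on $K$ cannot be improved. Part 1 is weaker than LDP, as it promises nothing to a user who holds a rare word.

## 4 Numerical Evaluation

We evaluate the formulas above and run no training experiments.

**Impact of $\gamma$.** For $\gamma\ge1$ we have $(\delta^{-1/\gamma}+1)^\gamma\ge\delta^{-1}+1$, and hence $\delta_0\ge\delta^2/(1+\delta)$. At $\delta=0.1$, part 2 of Corollary 1 therefore applies to every $\gamma\ge1$ once $\epsilon>\ln137.5\approx4.92$. No choice of $\gamma$ rescues the Claim.

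**Reported settings.** The FedLDA experiments perturb 5% of words at $\epsilon=7.5$ and 40% at $\epsilon=5$. Their Emails vocabulary has 3309 words. Whether these percentages denote $\eta$ or $\eta(1-\delta)$, Proposition 1 applies with $\rho=0.05$ and $\rho=0.4$. It gives $\delta'>0.92$ and $\delta'>0.58$ respectively, whatever the topics are.

## 5 Related Work

Three lines of work bear on these results.

**Private Topic Models.** RRP, the constants (1) and the Claim are due to Wang, Tong, and Shi (2020). Their proof is in supplementary material that we did not have, so we neither compare our proofs with it nor locate its faulty step. We know of no other proposed proof and no earlier correction. Zhao et al. (2019) take a different approach to locally private LDA.

**Randomized Response.** The technique originates with Warner (1965), and Kairouz, Oh, and Viswanath (2014) study its $k$-ary form. The calculation closest to Theorem 1 is Example 6 of Holohan, Leith, and Mason (2014), which shows that a single point is the decisive event for uniform randomized response. We carry that observation over to a nonuniform prior. Proposition 1 is a bound of the kind they study, and we do not claim it as new. Zamani, Sadeghi, and Skoglund (2026) compute exact defects for sparse randomized response, including the leakage from outputs that one input can produce and another cannot.

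The repair borrows from RRTop-$k$ and RRWithPrior (Ghazi et al. 2021), which always resample an input outside the likely set. We adapt their idea to the prior and constants of RRP. Bounding all output laws below by one common measure is the privacy blanket idea of Balle et al. (2019).

**Distributional Privacy.** Relaxing privacy by drawing the data at random appears in Hall, Rinaldo, and Wasserman (2013) and in Triastcyn and Faltings (2020). Theorem 3 is in the same spirit.

## 6 Conclusion

The privacy theorem of FedLDA does not hold as stated. For one word with a fixed model and fixed labels, its conclusion is equivalent to $\min_wq(w)\ge\tau$. Resampling the words below this threshold restores the guarantee with the original constants. Protecting the labels and the user's topic proportions would require further changes to FedLDA.

## Supplementary Material: Proofs

**Proof of Theorem 1.** By (2), for $w'\ne w$,
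$$\Pr[\mathrm{RRP}(w)\in S]-e^\epsilon\Pr[\mathrm{RRP}(w')\in S]=a\mathbf 1[w\in S]-e^\epsilon a\mathbf 1[w'\in S]-b\,q(S).$$
Removing from $S$ a word other than $w$ cannot decrease the right side. The maximum is thus attained at $S=\{w\}$ or $S=\emptyset$, and equals $(a-bq(w))_+$. Since $1=\eta(ce^\epsilon+1)$,
$$a-2\delta=\eta\big((1-2\delta)ce^\epsilon-\delta\big)=b\tau .$$
Hence $\Delta(w)\le2\delta$ if and only if $q(w)\ge\tau$. ∎

**Proof of Corollary 1.** The threshold $\tau$ has the sign of $(1-2\delta)\delta_0e^\epsilon-1$. This gives part 1.

In part 2 we have $\tau>0$. A word deserted by all topics has $q(w)=0$, and in any model $\min_wq(w)\le(1-\delta)/|\mathcal V|$. Either hypothesis gives $\min_w q(w)<\tau$.

For part 3, $c<\delta$ gives $(1-2\delta)ce^\epsilon-\delta<c(e^\epsilon-1)$, that is, $\tau<c$. In a $\gamma$-Zipf model each retained word has mass at least $\delta_0$ in its topic, so $q(w)\ge\delta_0\sum_{k:\,w\in\Phi^l_k}\theta_k$. ∎

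**Proof of Theorem 2.** In both branches, $\Pr[\mathrm{RRP}^+(w')\in S]\ge\eta q(S)$. It therefore suffices to bound
$$D=\Pr[\mathrm{RRP}^+(w)\in S]-e^\epsilon\eta\,q(S)$$
by $2\delta$. If $q(w)\ge\tau$, then by (2) and Theorem 1,
$$D=a\mathbf 1[w\in S]-bq(S)\le(a-bq(w))_+\le2\delta.$$
If $q(w)<\tau$, we use $e^\epsilon\eta=1/(c+e^{-\epsilon})\ge1/(1+\delta)\ge1-\delta$ to get
$$D=\frac{q(S)}{1-\delta}\big(1-e^\epsilon\eta(1-\delta)\big)\le1-(1-\delta)^2\le2\delta .$$
This proves privacy. If RRP is $(\epsilon,2\delta)$-LDP, then Theorem 1 shows that line 2 is never reached.

Let $B=\{w:q(w)<\tau\}$. The measure $p-q$ has mass $\delta$, the measure $q$ is supported on at most $L$ words, and $\tau<c$. So $p(B)\le\delta+q(B)\le\delta+Lc$.

In a $\gamma$-Zipf model, $L\le Km$, and the mean value theorem gives $\delta_0\le\gamma m^{-\gamma-1}=\gamma\delta/m$. Hence
$$L\delta_0\le K\gamma\delta,\tag{3}$$
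which gives the last assertion. ∎

**Proof of Proposition 1.** Fix $w'$. The other $|\mathcal V|-1$ words share probability at most $\rho$ under $A(w')$. So some $w\ne w'$ has $\Pr[A(w')=w]\le\rho/(|\mathcal V|-1)$. Apply Definition 1 to this pair with $S=\{w\}$. ∎

**Proof of Theorem 3.** From (1), $bc=1-\eta-\eta c$, so $a=bc+\eta(\delta+c)$. Since $c\le\delta$ and $bc\le1-\eta$, Theorem 1 gives
$$\Delta(w)\le\eta\cdot2\delta+(1-\eta)\big(1-q(w)/c\big)_+ .\tag{4}$$
Write $p=(p-q)+q$ and use $x(1-x/c)_+\le c/4$ for $x\ge0$. Then
$$\mathbb E\big(1-q(W)/c\big)_+\le\delta+\sum_wq(w)\big(1-q(w)/c\big)_+\le\delta+\frac{Lc}{4}\le2\delta .$$
Averaging (4) gives $\mathbb E\,\Delta(W)\le2\delta$. The Zipf case follows from (3), which completes part 1.

For part 2, let $\theta$ be uniform and support the $K$ topics on disjoint blocks of $2m$ words. In each block, give word $r\le m$ mass $1/(r(r+1))$, and give each remaining word mass $1/(m(m+1))$. This model is $1$-Zipf, and $c=1/(m^2(m+1))$.

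With probability $4/m=4\delta$, the word $W$ has rank at least $m/4$ in its block. In that case $q(W)\le16/(m^2K)=c/3$. Since $bc\le a$, it follows that $\Delta(W)\ge a-bc/3\ge2a/3$. Finally $a\ge1-\eta>3/4$, so $\mathbb E\,\Delta(W)\ge8\delta a/3>2\delta$. ∎

## References

Balle, B.; Bell, J.; Gascón, A.; and Nissim, K. 2019. The privacy blanket of the shuffle model. In *CRYPTO*. arXiv:1903.02837.

Blei, D. M.; Ng, A. Y.; and Jordan, M. I. 2003. Latent Dirichlet allocation. *J. Mach. Learn. Res.* 3:993–1022.

Ghazi, B.; Golowich, N.; Kumar, R.; Manurangsi, P.; and Zhang, C. 2021. Deep learning with label differential privacy. In *NeurIPS*. arXiv:2102.06062.

Hall, R.; Rinaldo, A.; and Wasserman, L. 2013. Random differential privacy. *Journal of Privacy and Confidentiality* 4(2).

Holohan, N.; Leith, D.; and Mason, O. 2014. Differential privacy in metric spaces: Numerical, categorical and functional data under the one roof. arXiv:1402.6124.

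Kairouz, P.; Oh, S.; and Viswanath, P. 2014. Extremal mechanisms for local differential privacy. In *NIPS*, 2879–2887.

Triastcyn, A., and Faltings, B. 2020. Bayesian differential privacy for machine learning. In *ICML*.

Wang, Y.; Tong, Y.; and Shi, D. 2020. Federated latent Dirichlet allocation: A local differential privacy based framework. In *AAAI*. doi:10.1609/aaai.v34i04.6096.

Warner, S. L. 1965. Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association* 60(309):63–69.

Zamani, A.; Sadeghi, P.; and Skoglund, M. 2026. Sparse kernel mechanisms for locally differentially private discrete channels. arXiv:2610.07993.

Zhao, F.; Ren, X.; Yang, S.; and Yang, X. 2019. On privacy protection of latent Dirichlet allocation model training. In *IJCAI*, 4860–4866.
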